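\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sp}{span}

\title{A Short Proof of Universality for\\ Structured Deep Kernel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Wenzel, Santin and Haasdonk that Structured Deep Kernel Networks (SDKNs) with three centers, width $d+8$ and unbounded depth approximate every continuous function of $d$ variables. The proof uses a second order expansion of the kernel, four elementary identities and the Stone--Weierstrass theorem. It also gives more: two centers and width $d+1$ suffice, and the kernel need not be analytic.

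The two companion theorems, for unbounded width and for an unbounded number of centers, receive short self-contained proofs as well.
\end{abstract}

\section{Introduction}

Kernel methods approximate a function by kernel translates placed at data points, while neural networks compose linear maps with componentwise nonlinearities. The Structured Deep Kernel Networks of Wenzel, Santin and Haasdonk \cite{WSH} do both. Each activation function is a short kernel expansion, and in accordance with the representer theorem of \cite{BRG} its centers are the images of fixed data points under the preceding layers. Since these centers cannot be placed freely and may collide, approximation theorems for neural networks do not apply directly.

An SDKN on $\Omega\subset\R^d$ has three size parameters, and \cite{WSH} shows that letting any one of them grow yields universality:
\begin{enumerate}
\item The number of centers (Section~\ref{sec:centers}). The proof in \cite{WSH} rests on the Kolmogorov--Arnold theorem.
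\item The width (Section~\ref{sec:width}). That proof combines an iterative decomposition into symmetric functions with the Vostrecov--Kreines theorem.
\item The depth (Section~\ref{sec:depth}). This is the main theorem. Its proof starts from the flat limit theorem of \cite{DF} and goes through six lemmas, which build subnetworks for squares, products, monomials and sums while keeping the centers apart.
\end{enumerate}

Our main purpose is to simplify the third proof. We let $d$ neurons carry the input, and consider the closed set of functions that one further neuron can hold. This set is stable under scaling, adding affine functions and squaring, and four identities show that such a set is all of $C(\Omega)$. Because the set is closed, colliding centers are dealt with by a single passage to the limit. The whole argument is in Section~\ref{sec:depth}, and uses only the definitions of Section~\ref{sec:sdkn} and Stone--Weierstrass. The first two theorems are independent of it and are proved in the appendix. Table~\ref{tab:overview} compares the statements for unbounded depth.

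\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
& \cite[Section 4.3]{WSH} & Theorem~\ref{th:depth}\\ \hline
Domain & compact in $\R_{\ge0}^d$ & compact in $\R^d$\\
Width & $d+8$ & $d+1$\\
Centers & three, distinct in every coordinate & two, distinct\\
Radial function & $\sum_j a_jr^{2j}$ & $a_0+a_1r^2+o(r^2)$\\
Coefficients & $a_0a_1\neq0$, $6a_0a_2\neq a_1^2$ & $a_0a_1\ne0$\\ \hline
\end{tabular}
\caption{Sufficient conditions for universality at unbounded depth.}
\label{tab:overview}
\end{table}

\section{Background on kernels and networks}

Throughout, $\Omega\subset\R^d$ is compact, $C(\Omega)$ carries the supremum norm $\|\cdot\|$, and closures and distances refer to this norm. Components are written $x^{(j)}$. All kernels are continuous.

\subsection{Universal approximation properties}

A kernel $k$ on $\R$ is \emph{universal} if $\Sp\{k(\cdot,t):t\in I\}$ is dense in $C(I)$ for every compact $I\subset\R$ \cite{MXZ}.

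The only approximation theorem we import is that of Stone and Weierstrass: a subalgebra of $C(\Omega)$ that contains the constants and separates points is dense. In particular,
\begin{equation}\label{eq:SW}
\Sp\{x\mapsto e^{a^\top x}: a\in\R^d\}\quad\text{is dense in } C(\Omega).
\end{equation}

\subsection{Related work}

Two ideas are taken from \cite{WSH}: reaching the flat limit \cite{DF} by shrinking the preceding linear layer, and separating centers by adding a multiple of an input coordinate.

Passing a graph $(x,s(x))$ through a network of width $d+1$ is the approach of Hanin \cite{H} and Hanin and Sellke \cite{HS}, whose ReLU networks update $s$ by maxima and minima. Closest to our argument is the square model of Kidger and Lyons \cite[Proposition 4.6]{KL}, which shows that networks with activation $t\mapsto t^2$ are universal at width $d+2$. They extract products from squares with a small parameter, and they evaluate polynomials in nested form using approximate reciprocals. Our identities \eqref{eq:i2} and \eqref{eq:i4} are variants of these devices. Identity \eqref{eq:i1} removes their auxiliary neuron, and working with exponentials removes the reciprocals. Ismailov \cite{I} also obtains density from closure under squaring, but may add any two functions already constructed, which gives no bound on the width.

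Our proof for unbounded centers is the basic step in the proof of Kolmogorov's superposition theorem \cite{Ko}, in the form due to Hedberg \cite{He} and Kahane \cite{Ka}. As only density is needed, we finish by improving a nearly best approximation, as in \cite{Mo}, and can omit the category argument.

\section{Structured Deep Kernel Networks}\label{sec:sdkn}

We recall the setup of \cite[Sections 3.2 and 4]{WSH}. There all points of $\Omega$ are available as data for the linear layers, while the nonlinear layers use only $M$ of them, the \emph{centers} $z_1,\dots,z_M\in\Omega$. Let $G:\Omega\to\R^n$ be the map computed by the layers so far.

\paragraph{Linear kernel.}
A linear layer replaces $G$ by a finite sum $\sum_i\langle G(\cdot),G(x_i)\rangle\,\alpha_i$ with $x_i\in\Omega$ and $\alpha_i\in\R^{n'}$. These sums are exactly the maps $AG$ with $A\in\R^{n'\times n}$. Indeed, projecting the rows of $A$ orthogonally onto $\Sp G(\Omega)$ leaves $AG$ unchanged and makes each row a combination of vectors $G(x_i)$.

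\paragraph{Single-dimensional kernels.}
An activation layer replaces each component $u$ of $G$ by
\begin{equation}\label{eq:neuron}
x\mapsto\sum_{i=1}^M\alpha_i\,k\bigl(u(x),u(z_i)\bigr),
\end{equation}
where $k$ is a kernel on $\R$ and each component, or \emph{neuron}, has its own coefficients $\alpha_i\in\R$. The kernel may also vary with the neuron and the layer. This does not affect the proofs, so we suppress it in the notation.

\paragraph{Overall setup.}
An SDKN of \emph{depth} $L\ge0$ starts from $G(x)=x$ and applies $L+1$ linear layers, with an activation layer between each two consecutive ones. Its \emph{width} is the largest dimension that occurs. We write $\F_{L,w,M}\subset C(\Omega)$ for the scalar outputs of SDKNs with depth $L$, width $w$ and $M$ centers. Since coefficients may vanish, this class increases with $w$ and when centers are added.

\section{Analysis of approximation properties}

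\subsection{Universal approximation in the number of centers}\label{sec:centers}

\begin{assumption}\label{ass:centers}
The kernels in \eqref{eq:neuron} are universal, and the centers may be placed anywhere in $\Omega$.
\end{assumption}

\begin{theorem}[Unbounded number of centers, \cite{WSH}]\label{th:centers}
Let $\Omega=[0,1]^d$. Under Assumption~\ref{ass:centers}, every $f\in C(\Omega)$ satisfies $\lim_{M\to\infty}\dist(f,\F_{2,(2d+1)d,M})=0$.
\end{theorem}

The proof is in Appendix~\ref{app:centers}.

\subsection{Universal approximation in the width}\label{sec:width}

\begin{assumption}\label{ass:width}
The kernel is $k(t,t')=\varphi(|t-t'|)$, where the functions $\varphi(\sigma\,\cdot)$, $\sigma>0$, span a dense subspace of $C([0,1])$. Two centers $z_1\ne z_2$ are prescribed.
\end{assumption}

\begin{theorem}[Unbounded width, \cite{WSH}]\label{th:width}
Under Assumption~\ref{ass:width}, every $f\in C(\Omega)$ satisfies $\lim_{w\to\infty}\dist(f,\F_{1,w,2})=0$.
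\end{theorem}

The proof is in Appendix~\ref{app:width}.

\subsection{Universal approximation in the depth}\label{sec:depth}

\begin{assumption}\label{ass:depth}
The kernels are of the form $k(t,t')=\varphi(|t-t'|)$ with
\[
\varphi(r)=a_0+a_1r^2+o(r^2)\quad(r\to0),\qquad a_0a_1\neq0.
\]
Two centers $z_1\neq z_2$ are prescribed.
\end{assumption}

\subsubsection{Flat limit with two centers}

For $\eps>0$ and $t_1,t_2\in\R$ let
\[
V_\eps(t_1,t_2):=\Sp\{t\mapsto\varphi(\eps|t-t_i|): i=1,2\}.
\]
The possible outputs of a neuron with input $\eps u$ are thus $g\circ u$ with $g\in V_\eps(u(z_1),u(z_2))$.

\begin{lemma}[Quadratics up to a constant]\label{lem:flat}
Let $\varphi$ be as in Assumption~\ref{ass:depth}, let $t_1\ne t_2$, and let $p$ be a polynomial of degree at most two. There are $g_\eps\in V_\eps(t_1,t_2)$ and $c_\eps\in\R$ such that $g_\eps-c_\eps\to p$ uniformly on bounded sets as $\eps\to0$. If $p$ is affine, one can take $c_\eps=0$.
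\end{lemma}

\begin{proof}
As $(t-t_1)^2-(t-t_2)^2$ has degree exactly one, we can write $p(t)=\beta_0+\beta_1(t-t_1)^2+\beta_2(t-t_2)^2$. Insert the expansion of $\varphi$ into
\[
g_\eps(t):=\frac{\beta_0}{a_0}\,\varphi(\eps|t-t_1|)+\sum_{i=1}^2\frac{\beta_i}{a_1\eps^2}\,\varphi(\eps|t-t_i|).
\]
This gives $g_\eps=c_\eps+p+o(1)$ uniformly on bounded sets, with $c_\eps=a_0(\beta_1+\beta_2)/(a_1\eps^2)$. For affine $p$ we have $\beta_1+\beta_2=0$.
\end{proof}

\subsubsection{Deep approximation with one working neuron}

The next lemma does not assume that two elements of $S$ can be added. This is why a single neuron, next to those that carry the input, will be enough.

\begin{lemma}[Affine operations and squaring]\label{lem:dense}
Let $S\subset C(\Omega)$ be nonempty and closed. Suppose that $cs+\ell\in S$ and $s^2\in S$ for all $s\in S$, all $c\in\R$ and all affine functions $\ell$. Then $S=C(\Omega)$.
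\end{lemma}

\begin{proof}
For $s\in S$, $c\in\R$ and affine $\ell$ we have, with uniform limits,
\begin{align}
\ell^2-s&=\lim_{\eps\to0}\frac{(1+\eps\ell-\eps^2s/2)^2-1-2\eps\ell}{\eps^2},\label{eq:i1}\\
\ell s&=\lim_{\eps\to0}\frac{\ell^2-(\ell-\eps s)^2}{2\eps},\label{eq:i2}\\
e^{\ell}s&=\lim_{n\to\infty}(1+\ell/n)^n\,s,\label{eq:i3}\\
s+ce^{\ell}&=e^{\ell}\,(e^{-\ell}s+c).\label{eq:i4}
\end{align}
In turn, each left-hand side lies in $S$ for all such $s,c,\ell$. For \eqref{eq:i1} this follows from the hypothesis. For \eqref{eq:i2}, apply \eqref{eq:i1} to $(\ell-\eps s)^2\in S$. For \eqref{eq:i3}, apply \eqref{eq:i2} $n$ times, and for \eqref{eq:i4}, apply \eqref{eq:i3} twice.

Starting from $0\in S$, repeated use of \eqref{eq:i4} puts every linear combination of exponentials in $S$. Now \eqref{eq:SW} gives $S=C(\Omega)$.
\end{proof}

\begin{theorem}[Unbounded depth]\label{th:depth}
Let $\Omega\subset\R^d$ be compact. Under Assumption~\ref{ass:depth}, every $f\in C(\Omega)$ satisfies
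\[
\lim_{L\to\infty}\dist(f,\F_{L,d+1,2})=0.
\]
\end{theorem}

\begin{proof}
Choose an invertible matrix $B$ with $B(z_1-z_2)=(1,\dots,1)^\top$ and put $y(x):=Bx$. Then each $y^{(j)}$ \emph{separates the centers}, that is, takes different values at $z_1$ and $z_2$.

Let $S_L$ be the set of all $s\in C(\Omega)$ for which $(y,s):\Omega\to\R^{d+1}$ is a uniform limit of SDKNs with depth $L$, width $d+1$ and centers $z_1,z_2$. Each $S_L$ is closed, and $0\in S_0$. By changing the last linear layer we see that $S_L\subset\overline{\F_{L,d+1,2}}$ and that
\begin{equation}\label{eq:linear}
s\in S_L\ \Longrightarrow\ cs+a^\top x\in S_L\qquad(c\in\R,\ a\in\R^d).
\end{equation}
In particular the functions that separate the centers are dense in $S_L$, since $s+\delta y^{(1)}$ does so for all but one $\delta\in\R$.

\begin{enumerate}
\item \emph{Appending a layer.} We claim that
\begin{equation}\label{eq:append}
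s\in S_L,\quad g\in V_\eps(s(z_1),s(z_2))\ \Longrightarrow\ g\circ s\in S_{L+1}.
\end{equation}
Take SDKNs of depth $L$ converging to $(y,s)$. Rescale their output components, then append an activation layer with fixed coefficients and an identity linear layer. Since $k$ is continuous and $z_i\in\Omega$, the function \eqref{eq:neuron} depends continuously on $u\in C(\Omega)$. Hence
\[
\bigl(g_1\circ y^{(1)},\dots,g_d\circ y^{(d)},\,g\circ s\bigr)
\]
is a uniform limit of SDKNs of depth $L+1$, for any $\eta>0$ and $g_j\in V_\eta(y^{(j)}(z_1),y^{(j)}(z_2))$. By Lemma~\ref{lem:flat} with $p(t)=t$, we can let all $g_j$ tend to the identity while $g$ stays fixed. This proves \eqref{eq:append}.

\item \emph{Constants and squares.} Let $s\in S_L$ separate the centers. Lemma~\ref{lem:flat} with $p(t)=t+c$ and \eqref{eq:append} give
\begin{equation}\label{eq:const}
s+c\in S_{L+1}\qquad(c\in\R).
\end{equation}
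By density, \eqref{eq:const} holds for all $s\in S_L$, and $L$ was arbitrary. Again let $s\in S_L$ separate the centers, and now take $p(t)=t^2$. By \eqref{eq:append} and \eqref{eq:const} we have $g_\eps\circ s-c_\eps\in S_{L+2}$, and so
\begin{equation}\label{eq:square}
s^2\in S_{L+2}.
\end{equation}
By density, this too holds for all $s\in S_L$.

\item \emph{Conclusion.} The operations in \eqref{eq:linear}, \eqref{eq:const} and \eqref{eq:square} are continuous and preserve $\bigcup_LS_L$, so they preserve its closure. By Lemma~\ref{lem:dense} this closure is $C(\Omega)$. Taking $c=0$ in \eqref{eq:const} shows $S_L\subset S_{L+1}$, and therefore $\dist(f,\F_{L,d+1,2})\le\dist(f,S_L)\to0$.\qedhere
\end{enumerate}
\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}
\item The hypotheses of \cite[Section 4.3]{WSH} imply Assumption~\ref{ass:depth}, and $\F_{L,d+1,2}\subset\F_{L,d+8,3}$. Theorem~\ref{th:depth} therefore contains the original statement $\lim_{L\to\infty}\dist(f,\F_{L,d+8,3})=0$. Data points outside $\Omega$ may also serve as centers: adjoin them to $\Omega$ and extend $f$ arbitrarily.
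\item One prescribed center is not enough in general. With $M=1$ the first activation layer, and hence the network, takes equal values at $z_1+h$ and $z_1-h$. This rules out universality when $z_1$ is an interior point of $\Omega$.
\item Lemma~\ref{lem:dense} also applies to ordinary networks with affine layers and activation $t\mapsto t^2$, in which a neuron can carry a coordinate by means of $((1+\eps t)^2-1)/(2\eps)\to t$. They are thus universal at width $d+1$. The case $d=1$ was left open in a remark following \cite[Proposition 4.6]{KL}.
\end{enumerate}
\end{rem}

\section{Conclusion and Outlook}

The universality of deep SDKNs comes down to two facts. A neuron with two centers approximates any quadratic up to a constant, and affine operations together with squaring generate $C(\Omega)$. Like the theorems of \cite{WSH}, ours are qualitative. The modules of \cite{WSH} also come with explicit layer counts for individual polynomials, which we have not tried to match. Approximation rates at width $d+1$, and the question whether width $d$ can suffice, are left for further study.

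\appendix

\section{Further proofs}

\subsection{Unbounded number of centers}\label{app:centers}

\begin{proof}[Proof of Theorem~\ref{th:centers}]
Put $m:=2d+1$, and let $\mathcal K$ be the set of all functions
\[
F=\sum_{q=1}^m\Phi_q\circ u_q,\qquad u_q(x)=\sum_{j=1}^d\phi_{qj}(x^{(j)}),\qquad \Phi_q\in C(\R),\ \phi_{qj}\in C([0,1]).
\]
\begin{enumerate}
\item \emph{SDKNs approximate every $F\in\mathcal K$.} For $u\in C(\Omega)$ and continuous $h$, universality on $I=u(\Omega)$ says that $h\circ u$ is a uniform limit of neurons \eqref{eq:neuron} with input $u$ and centers in $\Omega$. Apply this first to the $md$ functions $\phi_{qj}(x^{(j)})$. Summing over $j$ gives functions $v_q$ for which $\Phi_q\circ v_q$ is as close to $\Phi_q\circ u_q$ as we wish. Apply it next to the $m$ functions $\Phi_q\circ v_q$, and sum over $q$. Finally pool all centers, each neuron giving coefficient zero to those it does not need. The result has depth $2$ and width $md$. As $\F_{2,md,M}$ increases with $M$, it remains to prove that $\dist(f,\mathcal K)=0$.

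\item \emph{Making the inner sums constant on boxes.} Fix $F\in\mathcal K$ and let $n\in\N$. Obtain $E_q$ from $[0,1]$ by deleting the open intervals $(i/n,(i+1)/n)$ with $i\equiv q \pmod m$. Then $E_q^d$ is a finite union of disjoint closed boxes with sides shorter than $m/n$. Each $t\in[0,1]$ is missing from at most one $E_q$, so each $x\in\Omega$ is missing from at most $d$ of the sets $E_q^d$.

Let $\tilde\phi_{qj}$ be continuous, affine on the deleted intervals, and constant on each component of $E_q$, with a value within $1/n$ of that of $\phi_{qj}$ at the left endpoint of the component. Choosing these values outside finitely many hyperplanes, we ensure that $\tilde u_q(x):=\sum_j\tilde\phi_{qj}(x^{(j)})$ takes different values on different boxes of $E_q^d$. By uniform continuity, $\sum_q\Phi_q\circ\tilde u_q\to F$ uniformly as $n\to\infty$.

\item \emph{Reducing the error.} Let $r:=f-F$, and pick a point $x_Q$ in each box $Q$ of $E_q^d$. Piecewise linear interpolation gives $\Psi_q\in C(\R)$ with $\Psi_q(\tilde u_q(x_Q))=r(x_Q)/m$ for all these boxes and $|\Psi_q|\le\|r\|/m$. Then $|r/m-\Psi_q\circ\tilde u_q|$ is at most $2\|r\|/m$ everywhere, and its supremum over $E_q^d$ tends to zero as $n\to\infty$. Summing over $q$ yields
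\[
\dist(f,\mathcal K)\le\limsup_{n\to\infty}\Bigl\|f-\sum_{q=1}^m(\Phi_q+\Psi_q)\circ\tilde u_q\Bigr\|\le\frac{2d}{2d+1}\,\|f-F\|.
\]
Taking the infimum over $F\in\mathcal K$ forces $\dist(f,\mathcal K)=0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Unbounded width}\label{app:width}

\begin{proof}[Proof of Theorem~\ref{th:width}]
The closure $W$ of the increasing union $\bigcup_w\F_{1,w,2}$ is a linear space. Fix $a\in\R^d$ and write $t=a^\top x$ and $t_i=a^\top z_i$. Then $W$ contains $\varphi(\sigma|t-t_i|)$ for $\sigma>0$ and $i=1,2$. By rescaling, the density in Assumption~\ref{ass:width} holds on every interval $[0,R]$. Since $\cosh$ is even, $W$ therefore contains $\cosh(t-t_i)$, and hence also
\[
e^{-t_1}\cosh(t-t_1)-e^{-t_2}\cosh(t-t_2)=\tfrac12\bigl(e^{-2t_1}-e^{-2t_2}\bigr)\,e^{t}.
\]
Thus $e^{a^\top x}\in W$ whenever $a^\top(z_1-z_2)\ne0$. These $a$ are dense in $\R^d$ and $W$ is closed, so \eqref{eq:SW} gives $W=C(\Omega)$.
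\end{proof}

\end{document}
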